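\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\providecommand{\keywords}[1]{\noindent\textbf{\textit{Keywords: }} #1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{The exact consistency index of the $\alpha$-cut fuzzy best-worst method and a sharp two-cut estimate of inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-cut intervals based Fuzzy Best-Worst Method ($\alpha$-FBWM) of Ratandhara and Kumar fits fuzzy weights to the entire shape of fuzzy judgments. Its authors left open which systems of judgments are consistent, and what the Consistency Index (CI), the largest possible optimal error, is. We answer both questions for fuzzy numbers of any shape. First we prove a local-to-global theorem: if every two $\alpha$-cuts can be fitted with logarithmic error $\delta$, then all cuts can be fitted at once with error $3\delta$, whatever the number of criteria. The constant $3$ is best possible. The bound also holds for complete comparison matrices, and it has a counterpart for absolute errors. It yields a necessary and sufficient condition for consistency. Next we give a formula for CI on every scale whose terms lie between the crisp number $1$ and a best-to-worst judgment with values up to $100$. On the standard scale, the conjectured values of CI are correct for $\tilde4,\dots,\tilde9$ and wrong for $\tilde2$ and $\tilde3$. Finally we determine the exact CI of the widely used model of Guo and Zhao. Its published values are too large by factors between $4.9$ and $19$.
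\end{abstract}
\keywords{Multi-criteria decision-making, Fuzzy best-worst method, $\alpha$-cut intervals, Consistency index, Local-to-global estimate}

\section{Introduction}
Most methods of multi-criteria decision-making need weights for the criteria, and these are often derived from pairwise comparisons. The Best-Worst Method (BWM) of Rezaei \cite{R} compares each criterion with the best and the worst one, and minimizes the largest deviation between the comparisons and the ratios of weights. The optimal deviation $\epsilon^*$, divided by its largest possible value, the Consistency Index (CI), is the Consistency Ratio (CR). This ratio decides whether the judgments are accepted. For crisp judgments, Wu et al.\ \cite{Wu} solved the model analytically, and Liang et al.\ \cite{LBR} gave a consistency measure that is read directly from the input.

Guo and Zhao \cite{GZ} introduced a Fuzzy BWM (FBWM), which fits three points of each triangular judgment. Ratandhara and Kumar \cite{RK} showed that its CI rests on an identity that fails in fuzzy arithmetic. They proposed $\alpha$-FBWM, which fits all $\alpha$-cuts with exact arithmetic. For this model they derived nine necessary conditions for consistency and, from these, lower bounds of CI. Their computations suggested that the bounds are exact. They left the characterization of consistency and the exact CI as open problems. The recent continuation by Sharma and Kumar \cite{SK} passes to a linear model with triangular weights and uses an input-based ratio. We know of no earlier solution of either problem.

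The difficulty is that the cuts of a weight must be nested. Each level alone gives a finite problem, but nestedness couples a continuum of levels, and small defects at many levels can accumulate. Our first result measures this accumulation. In logarithmic error, the inconsistency of the entire shape is at most $3$ times the inconsistency of the worst two cuts, and $3$ cannot be lowered (Theorems \ref{local} and \ref{sharp}). With $k$ cuts the best factor lies between $1+2/(k-1)$ and $1+4/(k-1)$. For absolute errors and judgments in $[1,M]$, the best two-cut factor lies between $M+2$ and $3M+2$. None of these bounds depends on the shapes or on the number of criteria. The case of zero error solves the first open problem: the conditions of \cite{RK} are not sufficient, but they become so when one family is added (Theorem \ref{char}).

Our second main result solves the other problem. Theorem \ref{CI} expresses CI through the cuts of the best-to-worst judgment alone. It also gives a system of four criteria that attains CI, and explicit weights with error at most CI for every other system. The same technique gives the exact CI of FBWM on its own scale (Theorem \ref{GZthm}).

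One tool is classical: difference constraints are solvable exactly when there is no negative cycle \cite[Section 8.2]{S}. Such cycle methods were applied to crisp comparison matrices by Elsner and van den Driessche \cite{EvD} and by Krivulin \cite{K}. The idea of bounding $\epsilon^*$ by the least change that repairs a violated condition is taken from \cite{R,RK}.

Section 2 fixes the notation, and Section 3 shows what is missing from the existing analysis. Section 4 contains the main results and examples. Section 5 treats the model of Guo and Zhao, and Section 6 concludes.

\section{Preliminaries}
We write $x_+=\max\{x,0\}$. All fuzzy numbers are positive.

\begin{definition}[\cite{GV}]
A fuzzy number $\tilde a$ is given by nested intervals $[a^l(\alpha),a^u(\alpha)]\subset(0,\infty)$, $\alpha\in[0,1]$, where $a^l$ is nondecreasing, $a^u$ is nonincreasing, and both are left-continuous on $(0,1]$ and right-continuous at $0$. The Triangular Fuzzy Number (TFN) $(x,y,z)$ has the cuts $[x+\alpha(y-x),\,z-\alpha(z-y)]$.
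\end{definition}

It is convenient to list all endpoints in one chain. Order the set of \emph{indices} $T=[0,1]\times\{l,u\}$ by
\[
(\alpha,l)<(\beta,l)<(\beta,u)<(\alpha,u)\qquad(\alpha<\beta).
\]
The indices $(\alpha,l)$ and $(\alpha,u)$ are the lower and the upper index of \emph{level} $\alpha$. The map $t\mapsto t'$ that exchanges them reverses the order. Let $\bot=(0,l)$ and $\top=(0,u)$. A fuzzy number is then a nondecreasing function $a(t)$ on $T$, and the exact quotient $\tilde x/\tilde y$ is the function $x(t)/y(t')$.

\begin{definition}
A \emph{comparison system} on $n\ge3$ criteria is a set $E$ of ordered pairs of distinct criteria, containing at most one of $(i,j)$ and $(j,i)$, with a fuzzy number $\tilde a_{ij}$ for each $(i,j)\in E$. A Fuzzy Pairwise Comparison System (FPCS) \cite{RK} is a comparison system with a best criterion $b$, a worst criterion $w$, and the judgments
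\[
\tilde a=\tilde a_{bw},\qquad \tilde p_i=\tilde a_{bi},\qquad \tilde q_i=\tilde a_{iw}\qquad(i\in I),
\]
where $I$ is the set of the remaining criteria.
\end{definition}

\begin{definition}
The optimal value $\epsilon^*$ of $\alpha$-FBWM \cite{RK} is the infimum of those $\epsilon\geq0$ for which there are fuzzy numbers $\tilde w_1,\dots,\tilde w_n$ with
\begin{equation}\label{add}
\left|\frac{w_i(t)}{w_j(t')}-a_{ij}(t)\right|\le\epsilon\qquad((i,j)\in E,\ t\in T).
\end{equation}
The system is \emph{consistent} if (\ref{add}) is solvable with $\epsilon=0$. Measuring errors as in the multiplicative BWM \cite{BR}, we define $\xi^*$ in the same way from
\begin{equation}\label{mult}
\left|\ln\frac{w_i(t)}{w_j(t')}-\ln a_{ij}(t)\right|\le\xi\qquad((i,j)\in E,\ t\in T).
\end{equation}
\end{definition}

\begin{remark}
We omit normalization, which only multiplies all weights by one constant. In \cite{RK}, $w_b^l$ may vanish. This does not change $\epsilon^*$, since a small constant can be added to $w_b$.

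It is enough to solve (\ref{add}) or (\ref{mult}) by positive nondecreasing functions on $T$. Indeed, replace each endpoint by its left limit in $\alpha$ when $\alpha>0$, and by its right limit when $\alpha=0$. This produces fuzzy numbers. The judgments are unchanged by the same operation, so the constraints persist.
\end{remark}

For a finite set $F\subset[0,1]$, let $\epsilon_F$ and $\xi_F$ be the optimal values when $T$ is replaced by $T_F=F\times\{l,u\}$ and the weights are arbitrary positive nondecreasing functions on $T_F$. The inconsistency \emph{visible on $k$ cuts} is
\[
\epsilon^{(k)}=\sup_{|F|\le k}\epsilon_F\le\epsilon^*,\qquad \xi^{(k)}=\sup_{|F|\le k}\xi_F\le\xi^*.
\]

\begin{definition}[\cite{RK}]
Given $\tilde a$ and a set $\mathcal S$ of permitted terms, CI is the supremum of $\epsilon^*$ over all FPCS with $\tilde a_{bw}=\tilde a$ and all $\tilde p_i,\tilde q_i\in\mathcal S$. For optimal weights, $\mathrm{CR}=\epsilon^*/\mathrm{CI}$.
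\end{definition}

The \emph{standard scale} used in \cite{RK} consists of $\tilde1=(1,1,1)$, $\tilde d=(d-1,d,d+1)$ for $2\le d\le8$, and $\tilde9=(9,9,9)$. There $\mathcal S=\{\tilde1,\tilde2,\dots,\tilde a\}$.

\section{Limitations of the existing consistency analysis}
For $i,j\in I$, define the following functions of $\alpha$:
\[
f_i=\frac{p_i^lq_i^u}{a^u},\qquad g_i=\frac{p_i^uq_i^l}{a^u},\qquad h_{ij}=\frac{p_i^lq_j^l}{a^l}.
\]
If positive numbers satisfy (\ref{add}) with $\epsilon=0$ at some level, then at that level
\begin{equation}\label{level}
p_i^l\,q_i^u\,p_j^u\,q_j^l=a^la^u\qquad(i,j\in I),
\end{equation}
\begin{equation}\label{ratios}
f_i=\frac{w_b^l}{w_b^u},\qquad g_i=\frac{w_w^l}{w_w^u},\qquad h_{ij}=\frac{w_j^l}{w_i^u}.
\end{equation}
The nine conditions of \cite[Theorem 3]{RK} amount to (\ref{level}) together with the requirement that $f_i$, $g_i$ and $h_{ii}$ are nondecreasing and at most $1$.
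\begin{enumerate}[(i)]
\item \emph{These conditions are not sufficient.} Let $r=(5-\alpha)/4$ and $I=\{1,2\}$, and take the cuts
\[
a=[4r^{-2},4r^2],\quad p_1=[2,2r^2],\quad q_1=[2r^{-2},2],\quad p_2=q_2=[2r^{-1},2r].
\]
Then (\ref{level}) holds, $f_i=g_i=r^{-2}$ and $h_{ii}=1$. But $h_{12}=r$ is strictly decreasing, whereas $w_2^l/w_1^u$ is nondecreasing for any fuzzy weights.
\item \emph{The lower bounds of CI are not always exact.} For $\tilde a=\tilde2$ the bound in \cite[Table 2]{RK} is $0.5$. If $\tilde p_i=\tilde q_i=\tilde1$, then at level $0$
\[
3-\epsilon\le\frac{w_b^u}{w_w^l}\le\frac{w_b^u}{w_i^l}\cdot\frac{w_i^u}{w_w^l}\le(1+\epsilon)^2,
\]
which forces $\epsilon>0.56$.
\item \emph{The conditions bound $\epsilon^*$ only from below.} Each of them reads at most two levels. It is not clear how much inconsistency can remain invisible on every pair of levels.
\end{enumerate}

\section{Consistency analysis of $\alpha$-FBWM}
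We first describe the optimal value by cycles and show how to split a cycle into cycles with few levels. This gives the two-cut estimate and the characterization. Then we calculate CI.

\subsection{Cycles of comparisons}
A \emph{step} is a triple $(i,j,t)$, where $i$ and $j$ are compared in either order and $t\in T$. Its \emph{opposite} is $(j,i,t')$. For $(i,j)\in E$, define the costs
\begin{align*}
c(i,j,t)&=\ln(a_{ij}(t)+\epsilon),& c(j,i,t)&=-\ln\big((a_{ij}(t')-\epsilon)_+\big) &&\text{for (\ref{add})},\\
c(i,j,t)&=\ln a_{ij}(t)+\xi,& c(j,i,t)&=-\ln a_{ij}(t')+\xi &&\text{for (\ref{mult})},
\end{align*}
with $-\ln0=+\infty$. In both models the constraints say that
\begin{equation}\label{pot}
\ln w_i(t)-\ln w_j(t')\le c(i,j,t)\quad\text{for every step.}
\end{equation}
Each cost is nondecreasing in $t$ and in the tolerance $\epsilon$ or $\xi$.

A \emph{path} is a sequence of steps $(i_{r-1},i_r,t_r)$, $1\le r\le m$, with $t_r'\le t_{r+1}$ for $r<m$. A nonempty path is a \emph{cycle} if also $i_m=i_0$ and $t_m'\le t_1$. Cycles are read cyclically. The relation $s'\le t$ is symmetric in $s$ and $t$. For different levels, it says that the index of smaller level is upper. For equal levels, it says that at least one index is upper.

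\begin{lemma}\label{dual}
In either model, the constraints on $T$, or on $T_F$, are solvable if and only if every cycle with indices in that set has nonnegative cost. The infima $\epsilon^*$, $\xi^*$, $\epsilon_F$ and $\xi_F$ are attained.
\end{lemma}
\begin{proof}
Summing (\ref{pot}) around a cycle bounds its cost from below by
$\sum_r\big(\ln w_{i_r}(t_{r+1})-\ln w_{i_r}(t_r')\big)\ge0$.

Conversely, suppose that all cycles have nonnegative cost. Choose $K\ge0$ such that every step costs at least $-K$. Consider a path whose first and last steps are $(i,j,s)$ and $(i,j,t)$, with the same ordered pair. If it has more than one step, then deleting whichever of these two has the smaller index leaves a cycle. So such a path costs at least $-K$. Any path splits into at most $2|E|$ paths of this kind: cut after the last use of its first ordered pair, and repeat. Hence every path costs at least $-2|E|K$.

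Let $\ln w_i(t)$ be the infimum of $0$ and the costs of all paths that start at $i$ with an index $s\ge t$. This is finite and nondecreasing in $t$. The step $(i,j,t)$ can be put in front of the empty path and of every path counted for $w_j(t')$. This gives (\ref{pot}).

Finally, the tolerances at which a given cycle has nonnegative cost form a closed half-line. Their intersection is closed, and it is nonempty because equal crisp weights have finite error.
\end{proof}

We say that a comparison system has \emph{reach} $\gamma$ if any two criteria, equal or not, are joined by a walk of exactly $\gamma$ comparisons, taken in either direction. Every FPCS and every complete comparison matrix has reach $2$. A \emph{block} of a cycle is a maximal run of consecutive steps of the same level.

\begin{lemma}\label{split}
Suppose that the system has reach $\gamma$. Let $k\ge2$, and let $\Gamma$ be a cycle with $N$ blocks. After adding at most $\gamma N/\lfloor k/2\rfloor$ pairs of opposite steps, the steps of $\Gamma$ can be rearranged into cycles with at most $k$ levels each.
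\end{lemma}
\begin{proof}
We use induction on $N$. There is nothing to prove if $N\le k$, so let $N>k$.

Call a run of consecutive blocks, not all of them, \emph{low} if none of its levels exceeds the level of either neighbouring block. Deleting a block of largest level from $\Gamma$ leaves a low run of at least $k$ blocks. If a low run has at least $k$ blocks, delete one of largest level. The longer of the two remaining parts is low and has at least $\lfloor k/2\rfloor$ blocks. Repeating this, we find a low run $X$ with between $\lfloor k/2\rfloor$ and $k-1$ blocks.

Let $X_-$ precede $X$ and let $X_+$ follow it. These blocks are distinct. Reversing the order of the steps and replacing each $(i,j,t)$ by $(j,i,t)$ preserves cycles, levels and opposite pairs. Since the lemma does not mention costs, we may therefore assume that the level $\beta$ of $X_-$ is at most that of $X_+$. The last step of $X$ has level at most $\beta$. Its level is smaller than that of $X_+$, so its index is upper.

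Put $\sigma=(\beta,l)$ if $\gamma$ is odd and $\sigma=(\beta,u)$ if $\gamma$ is even. The last step of $X_-$ has index $\sigma$ or $\sigma'$. Cut $\Gamma$ just after this step in the first case and just before it in the second. In both cases, the index $s$ before the cut and the index $t$ after it satisfy
\begin{equation}\label{junction}
s'\le\sigma'\le t.
\end{equation}
Write $\Gamma=\Gamma_1\Gamma_2$, where $\Gamma_1$ runs from the cut to the end of $X$. Take a walk of $\gamma$ comparisons from the last criterion of $\Gamma_1$ to its first. Give its steps the alternating indices $(\beta,l),(\beta,u),\dots,\sigma$, and call this path $P$. The opposite steps, in reverse order, form a path $\bar P$ with indices $\sigma',\dots,(\beta,u)$.

Then $\Gamma_1P$ is a cycle, by (\ref{junction}) and because $X$ ends with an upper index of level at most $\beta$. It has at most $k$ levels. Also $\Gamma_2\bar P$ is a cycle, by (\ref{junction}) and because $X_+$ has level at least $\beta$. In it, $\bar P$ joins what remains of $X_-$, so there are at most $N-\lfloor k/2\rfloor$ blocks. We have added $\gamma$ pairs, and the induction hypothesis applies to $\Gamma_2\bar P$.
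\end{proof}

\subsection{Estimation of inconsistency from two cuts}
\begin{theorem}\label{local}
For every comparison system of reach $\gamma$ and every $k\ge2$,
\[
\xi^{(k)}\le\xi^*\le\Big(1+\frac{\gamma}{\lfloor k/2\rfloor}\Big)\xi^{(k)}.
\]
In particular, $\xi^*\le3\xi^{(2)}$ for every FPCS and every complete comparison matrix. If the reach is $2$ and all judgments take values in $[1,M]$, then also
\[
\epsilon^{(2)}\le\epsilon^*\le(3M+2)\,\epsilon^{(2)}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{dual}, we must show that every cycle $\Gamma$ has nonnegative cost at the stated tolerance. Let $\Gamma$ have $m$ steps. If some $t_r$ exceeds $\max\{t_{r-1}',t_{r+1}'\}$, lower it to that value. The result is a cycle, and its cost has not increased at any tolerance. No new level appears, so this process stops. We may thus assume that every step has the same level as one of its neighbours. Then $\Gamma$ has $N\le m/2$ blocks.

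At the tolerance $\delta=\xi^{(k)}$, all cycles produced by Lemma \ref{split} have nonnegative cost, and each pair of opposite steps costs $2\delta$. So $\Gamma$ costs at least $-m\gamma\delta/\lfloor k/2\rfloor$. Raising the tolerance by $\gamma\delta/\lfloor k/2\rfloor$ makes its cost nonnegative.

For the last assertion let $\delta=\epsilon^{(2)}$ and $\epsilon=(3M+2)\delta$. If $\delta>1/3$, equal crisp weights give $\epsilon^*\le M-1<\epsilon$. Let $\delta\le1/3$. Lemma \ref{split} with $k=\gamma=2$ adds at most $m$ pairs. At tolerance $\delta$, each pair costs $\ln\frac{v+\delta}{v-\delta}$ for some $v\ge1$, which is at most $\ln\frac{1+\delta}{1-\delta}\le\ln(1+3\delta)$. So $\Gamma$ costs at least $-m\ln(1+3\delta)$. Raising the tolerance to $\epsilon$ increases the cost of each step, in either direction, by at least
\[
\ln\Big(1+\frac{\epsilon-\delta}{M+\delta}\Big)\ge\ln(1+3\delta).\qedhere
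\]
\end{proof}

\begin{theorem}\label{sharp}
Let $k\ge2$ and $M>1$. Consider the FPCS with continuous endpoint functions and $1\le p_i,q_i\le a\le M$ on $T$. For every $C<\frac{k+1}{k-1}$, one of them has $\xi^*>C\xi^{(k)}$. For every $C<\frac{M+k}{k-1}$, one of them has $\epsilon^*>C\epsilon^{(k)}$.
\end{theorem}
\begin{proof}
We give each of many criteria a small defect on its own range of levels. Fix $N\ge1$, $\mu\in[1,M)$ and $\lambda>0$. Let $I=\{1,\dots,N\}$, and use $z=N(1-\alpha)$ in place of $\alpha$. Put $K=2k+N$, $\psi_i(z)=\min\{1,(z-i+1)_+\}$ and
\begin{gather*}
[x_b^l,x_b^u]=[2K-k-z,\ 2K+k+z],\qquad [x_w^l,x_w^u]=[-k-z,\ k+z],\\
[x_i^l,x_i^u]=[K-k,\ K+k-\psi_i(z)].
\end{gather*}
Let $v_b=\mu e^{\lambda x_b}$ and $v_j=e^{\lambda x_j}$ for $j\ne b$. Define the judgments by $a_{ij}(t)=v_i(t)/v_j(t')$. The intervals of $v_i$ are not nested, but the judgments are fuzzy numbers because $z-\psi_i(z)$ is nondecreasing. The choice of $K$ gives $1\le p_i,q_i\le a$, and $a\le M$ for small $\lambda$.

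Write weights as $w_j=v_je^{\lambda y_j}$, and consider the inequalities
\begin{equation}\label{star}
|y_b(t)-y_i(t')|\le\eta,\qquad |y_b(t)-y_w(t')|\le\eta,\qquad |y_i(t)-y_w(t')|\le\mu\eta\qquad(i\in I).
\end{equation}

\emph{All levels.} Suppose that nested weights satisfy (\ref{star}) on $T$. As $z$ goes from $i-1$ to $i$, the function $y_i^u$ must rise by at least $1$, so $y_b^l$ rises by at least $1-2\eta$. Hence $y_b^l(N)-y_b^l(0)\ge N(1-2\eta)$. On the other hand, $y_1^l$ is nonincreasing in $z$, and comparison with $y_w^u$ gives $|y_b^l-y_1^l|\le(1+\mu)\eta$. So $N(1-2\eta)\le2(1+\mu)\eta$, that is,
\begin{equation}\label{etalow}
2\eta\ge\frac N{N+\mu+1}.
\end{equation}

\emph{At most $k$ levels.} Let these be $z_1<z_2<\cdots$. Choose a function $\tau$ on them with increments $\min\{1,z_{r+1}-z_r\}$ and $|\tau|\le(k-1)/2$. Put $\theta=\tau/(\mu+k)$ and $\eta_0=\frac{k-1}{2(\mu+k)}$, so that $|\theta|\le\eta_0$. Set
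\[
y_i^l=0,\quad y_b^u=\theta,\quad y_w^l=2\theta,\quad y_w^u=\mu\theta,\quad y_b^l=(\mu+1)\theta,\quad y_i^u=(\mu+1)\theta+\eta_0(2\psi_i-1).
\]
Then (\ref{star}) holds with $\eta=\eta_0$. Up to a constant, $x_i^u+y_i^u=\frac{\mu+1}{\mu+k}(\tau-\psi_i)$, which is nondecreasing on the chosen levels. The other endpoints are monotone in the right direction because the increments of $\tau$ lie between $0$ and those of $z$. Lower endpoints do not exceed upper ones, since $|y_j|\le k/2$ and $x_j^u-x_j^l\ge k$. So these weights are nested.

For $\mu=1$, (\ref{star}) is exactly (\ref{mult}) with $\xi=\lambda\eta$. Hence $\xi^*\ge\frac{\lambda N}{2(N+2)}$ and $\xi^{(k)}\le\frac{\lambda(k-1)}{2(k+1)}$. Taking $N$ large proves the first claim.

For the second, choose $\mu<M$ and $N$ with $2C\eta_0<N/(N+\mu+1)$, and let $\lambda\to0$. Uniformly on $T$, we have $p_i,a\to\mu$ and $q_i\to1$. So the weights just constructed give $\epsilon^{(k)}\le\mu\eta_0\lambda(1+o(1))$. If $\epsilon^*\le C\epsilon^{(k)}$, then optimal weights satisfy (\ref{star}) with $\eta=C\eta_0+o(1)$. For small $\lambda$ this contradicts (\ref{etalow}).
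\end{proof}

\begin{remark}
For $k=2$, Theorem \ref{sharp} shows that the constant $3$ is best possible, and that the linear dependence on $M$ is necessary. It also shows that no fixed $k$ gives $\epsilon^{(k)}=\epsilon^*$ for all FPCS.
\end{remark}

\subsection{Characterization of consistent systems}
\begin{theorem}\label{char}
An FPCS is consistent if and only if, for all $i,j\in I$, not necessarily distinct,
\begin{enumerate}[(a)]
\item identity (\ref{level}) holds on $[0,1]$;
\item $f_i$, $g_i$ and $h_{ij}$ are nondecreasing, and $f_i(1),g_i(1),h_{ii}(1)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity follows from (\ref{level}) and (\ref{ratios}). Conversely, (a) implies that $K=p_i^lq_i^u$ does not depend on $i$, and that the numbers
\[
v_w^l=1,\quad v_w^u=K/a^l,\quad v_b^l=K,\quad v_b^u=a^u,\quad v_i^l=a^u/p_i^u,\quad v_i^u=q_i^u
\]
satisfy (\ref{add}) with $\epsilon=0$ at each level. So (\ref{ratios}) holds for them, and (b) gives $v_j^l\le v_j^u$ for all $j$.

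For any two criteria $i,j$, the ratio $v_j^l/v_i^u$ is one of the functions in (b), the lower endpoint of a judgment, or the reciprocal of an upper endpoint. Hence it is nondecreasing. For $\alpha<\beta$ this says that
\[
\rho:=\max_i\frac{v_i^u(\beta)}{v_i^u(\alpha)}\le\min_j\frac{v_j^l(\beta)}{v_j^l(\alpha)}.
\]
Multiplying all numbers of level $\alpha$ by $\rho$ therefore gives nested exact weights on $\{\alpha,\beta\}$. Thus $\xi^{(2)}=0$. Theorem \ref{local} gives $\xi^*=0$, and this value is attained by Lemma \ref{dual}.
\end{proof}

So the only conditions missing from \cite{RK} are the monotonicity conditions on $h_{ij}$ for $i\neq j$. For triangular judgments the answer is simpler.

\begin{corollary}\label{tfn}
An FPCS of TFNs is consistent if and only if $p_i(t)q_i(t)=a(t)$ for all $i\in I$ and $t\in T$, and the $\tilde p_i$ are scalar multiples of one another.
\end{corollary}
\begin{proof}
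The endpoints are polynomials in $\alpha$ of degree at most one. A nonconstant lower endpoint has a negative root, and a nonconstant upper endpoint has a root above $1$. So (\ref{level}) splits into $p_i^lq_j^l=\kappa_{ij}a^l$ and $p_j^uq_i^u=a^u/\kappa_{ij}$, with constants $\kappa_{ij}>0$. Taking $\alpha=1$ gives $\kappa_{ii}=1$. Hence $p_iq_i=a$, and then $p_i=\kappa_{ij}p_j$.

Conversely, fix $j\in I$ and write $p_i=\kappa_ip_j$. The weights $\tilde w_b=\tilde p_j$, $\tilde w_i=1/\kappa_i$ and $\tilde w_w=1/\tilde q_j$ are exact.
\end{proof}

\begin{remark}
On the standard scale, comparing degrees shows that $p_iq_i=a$ forces $(\tilde p_i,\tilde q_i)$ to be $(\tilde1,\tilde a)$ or $(\tilde a,\tilde1)$. Both kinds can occur in one consistent system only if $\tilde a$ is crisp. Consistency is therefore exceptional on this scale, and what matters in practice is the size of $\epsilon^*$ relative to CI.
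\end{remark}

\subsection{Consistency index}
We first eliminate the criteria in $I$. Put $B(t)=w_b(t)$ and $V(t)=1/w_w(t')$. These functions are positive and nondecreasing, and the constraint for $\tilde a$ reads $|BV-a|\le\epsilon$.

\begin{lemma}\label{elim}
Given $B$ and $V$, there is a positive nondecreasing $w_i$ satisfying (\ref{add}) for the judgments $p=p_i$ and $q=q_i$ if and only if, for all $s\le t$,
\begin{gather}
(p(s)-\epsilon)B(t)\le(p(t)+\epsilon)B(s),\qquad (q(s)-\epsilon)V(t)\le(q(t)+\epsilon)V(s),\label{e1}\\
(p(t')-\epsilon)_+(q(s)-\epsilon)_+\le B(t')V(s),\label{e2}\\
B(s')V(t)\le(p(s')+\epsilon)(q(t)+\epsilon).\label{e3}
\end{gather}
\end{lemma}
\begin{proof}
The constraints say that $L\le w_i\le U$, where
\[
L(t)=\max\Big\{\frac{q(t)-\epsilon}{V(t)},\frac{B(t')}{p(t')+\epsilon}\Big\},\qquad
U(t)=\min\Big\{\frac{q(t)+\epsilon}{V(t)},\frac{B(t')}{(p(t')-\epsilon)_+}\Big\},
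\]
and division by $0$ gives $+\infty$. A nondecreasing solution exists exactly when $L(s)\le U(t)$ for all $s\le t$, and then $w_i(t)=\sup_{s\le t}L(s)>0$ is one. Comparing the two terms of $L(s)$ with the two terms of $U(t)$ gives the four inequalities, the first of them at the pair $t'\le s'$.
\end{proof}

\begin{lemma}\label{cert}
Suppose that $\underline a\le p_i,q_i\le\overline a$ on $T$ for all $i\in I$. Let $Y$ be positive and nondecreasing, and put $\phi=(\overline a-\epsilon)_+/Y$. Then $\epsilon^*\le\epsilon$, provided that
\begin{enumerate}[(Y1)]
\item $|Y^2-a|\le\epsilon$ and $Y\le\underline a+\epsilon$ on $T$;
\item $\phi(s)\phi(t')\le1$ for all $s\le t$;
\item $\phi(s)Y(\top)\le\overline a(s)+\epsilon$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $B=V=Y$. Condition (Y1) gives the constraint for $\tilde a$ and (\ref{e3}), while (Y2) gives (\ref{e2}). For $s\le t$, (Y3) gives
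\[
\frac{p(s)-\epsilon}{p(t)+\epsilon}\le\frac{(p(s)-\epsilon)_+}{p(s)+\epsilon}\le\frac{(\overline a(s)-\epsilon)_+}{\overline a(s)+\epsilon}\le\frac{Y(s)}{Y(\top)}\le\frac{Y(s)}{Y(t)}.
\]
The same holds for $q$, which proves (\ref{e1}).
\end{proof}

\begin{theorem}\label{CI}
Let $\tilde a$ be any fuzzy number with values in $[1,100]$. Let $\mathcal S$ be any set of fuzzy numbers that contains $\tilde1$ and $\tilde a$ and whose members satisfy $1\le p\le a$ on $T$. Then CI is the least $\epsilon\ge0$ such that
\begin{equation}\label{A}
a^u(0)-\epsilon\le(1+\epsilon)^2
\end{equation}
and, for all $\alpha\in[0,1]$,
\begin{equation}\label{B}
(a^l(\alpha)-\epsilon)_+(a^u(\alpha)-\epsilon)_+\le
\min\Big\{1+\epsilon,\sqrt{a^l(\alpha)+\epsilon}\Big\}\,
\min\Big\{1+\epsilon,\sqrt{a^u(\alpha)+\epsilon}\Big\}.
\end{equation}
For every $n\ge4$, it is attained by each FPCS over $\mathcal S$ that has one criterion with $\tilde p_i=\tilde q_i=\tilde1$ and one with $\tilde p_j=\tilde q_j=\tilde a$.
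\end{theorem}
\begin{proof}
For a given $\epsilon$, put $Y=\min\{1+\epsilon,\sqrt{a+\epsilon}\}$.

\emph{Lower bound.} Take an FPCS with the two stated criteria and optimal weights, and let $\epsilon=\epsilon^*$ and $Z=\sqrt{BV}$. Then $|Z^2-a|\le\epsilon$. For criterion $i$, (\ref{e3}) with $s=\bot$ and $t=\top$ gives $Z(\top)\le1+\epsilon$. So (\ref{A}) holds and $Z\le Y$. For criterion $j$, use (\ref{e2}) at the pairs $(t,t)$ and $(t',t')$ and take the geometric mean:
\[
(a(t)-\epsilon)_+(a(t')-\epsilon)_+\le\sqrt{B(t')V(t)B(t)V(t')}=Z(t)Z(t')\le Y(t)Y(t').
\]
This is (\ref{B}). So the optimal value of this system satisfies both conditions.

\emph{Upper bound.} Let $\epsilon$ satisfy (\ref{A}) and (\ref{B}), and take any FPCS over $\mathcal S$. We apply Lemma \ref{cert} with $\underline a=1$ and $\overline a=a$. Condition (Y1) follows from (\ref{A}). The function
\[
\phi=\max\Big\{\frac{(a-\epsilon)_+}{1+\epsilon},\ \frac{(a-\epsilon)_+}{\sqrt{a+\epsilon}}\Big\}
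\]
is nondecreasing. So for $s\le t$, (\ref{B}) gives $\phi(s)\phi(t')\le\phi(t)\phi(t')\le1$, which is (Y2).

Condition (Y3) is clear if $Y(s)=1+\epsilon$ or $a(s)\le\epsilon$. Otherwise, with $x=a(s)\geq1$, it reads
\[
Y(\top)^2\le H(x):=\frac{(x+\epsilon)^3}{(x-\epsilon)^2}.
\]
On $x>\epsilon$, the function $H$ decreases up to $x=5\epsilon$ and then increases, so $H\ge27\epsilon/2$. There are three cases.
\begin{itemize}
\item If $\epsilon\le1/5$, then $H(x)\ge H(1)\ge(1+\epsilon)^2\ge Y(\top)^2$.
\item If $1/5\le\epsilon\le8$, then $Y(\top)^2\le(1+\epsilon)^2\le27\epsilon/2$.
\item If $\epsilon\ge8$, then $Y(\top)^2\le100+\epsilon\le27\epsilon/2$.
\end{itemize}
Hence $\epsilon^*\le\epsilon$, and the two bounds together prove the theorem.
\end{proof}

\begin{remark}
The weights $\tilde w_b=\tilde Y$ and $\tilde w_w=1/\tilde Y$ depend on $\tilde a$ alone, and Lemma \ref{elim} supplies the others explicitly. For crisp $a$, the formula reduces to the larger of $(a-1)/2$ and Rezaei's value $(2a+1-\sqrt{8a+1})/2$. Applied to the modal value of $\tilde a$, this is the lower bound of \cite{RK}.

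Some bound on $\tilde a$ is needed. Let $\tilde a=(1,1,290)$ and $p_i=q_i=\min\{a,100\}$. Then (\ref{A}) and (\ref{B}) hold at $\epsilon=16$. But (\ref{e1}) with $a(s)=100$ and $t=\top$ gives $(290-\epsilon)(100-\epsilon)_+^2\le(100+\epsilon)^3$, so $\epsilon^*\ge20$.
\end{remark}

\begin{corollary}\label{standard}
On the standard scale,
\[
\mathrm{CI}|_{\tilde2}=\frac{\sqrt{17}-3}2,\qquad \mathrm{CI}|_{\tilde d}=\frac{2d+1-\sqrt{8d+1}}2\quad(4\le d\le9).
\]
The value $\mathrm{CI}|_{\tilde3}$ is strictly larger than $1$. It is the least $\epsilon\in[1,2]$ such that
\begin{equation}\label{three}
\big((3-\epsilon)^2-z^2\big)^2\le(1+\epsilon)^2(3+\epsilon-z)\quad\text{for all }z\in[0,1].
\end{equation}
\end{corollary}
\begin{proof}
The cuts of $\tilde d$ are $[d-z,d+z]$ with $0\le z\le1$, and only $z=0$ occurs for $d=9$. For $\epsilon\le d-1$, put $\Pi=(d-\epsilon)^2-z^2$. Then (\ref{B}) is equivalent to
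\begin{equation}\label{B3}
\Pi\le(1+\epsilon)^2,\qquad \Pi^2\le(d+\epsilon)^2-z^2,\qquad \Pi^2\le(1+\epsilon)^2(d+\epsilon-z).
\end{equation}
Conditions (\ref{A}) and (\ref{B}) become weaker as $\epsilon$ grows.

\textbf{Case 1.} Let $d\ge4$. The second inequality at $z=0$ forces $\epsilon$ to be at least the stated value. At that value put $R=(d-\epsilon)^2=d+\epsilon>5$. The second inequality becomes $(R-z^2)^2\le R^2-z^2$, which is true. Evaluation for $d=4,\dots,9$ gives $(1+\epsilon)^2-R\ge5/4$, the smallest difference being $1.277$ at $d=4$. This implies (\ref{A}) and the first inequality. It also implies the third, because $\Pi^2\le R^2\le(R+5/4)(R-1)$.

\textbf{Case 2.} Let $d=3$. At $\epsilon=1$, (\ref{A}) and the first two inequalities hold. The third is (\ref{three}). It holds at $\epsilon=2$, and it fails at $\epsilon=1$, $z=1/4$, since $(63/16)^2>15$.

\textbf{Case 3.} Let $d=2$. The stated value is the least solution of (\ref{A}). There $\Pi\le2.07-z^2$ and $2.43<(1+\epsilon)^2<2+\epsilon$. So the first inequality in (\ref{B3}) holds, and the second follows from the third. For $z\le1/2$, the left side of the third is below $4.3$ and its right side is above $5$. For $z\ge1/2$, the left side is below $3.4$ and the right side is above $3.7$.
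\end{proof}

\begin{table}[ht]
\centering
\caption{Consistency index on the standard scale, to four decimals}\label{t1}
\begin{tabular}{|c||c|c|c|c|c|c|c|c|}
\hline
$\tilde a_{bw}$&$\tilde2$&$\tilde3$&$\tilde4$&$\tilde5$&$\tilde6$&$\tilde7$&$\tilde8$&$\tilde9$\\
\hline
Lower bound of \cite{RK}&0.5&1&1.6277&2.2984&3&3.7251&4.4689&5.2280\\
\hline
Exact CI&0.5616&1.0100&1.6277&2.2984&3&3.7251&4.4689&5.2280\\
\hline
\end{tabular}
\end{table}

\subsection{Numerical examples}
\textbf{Example 1.} The first example of \cite{RK} has $\tilde a=\tilde8$ and the pairs $(\tilde p_i,\tilde q_i)=(\tilde2,\tilde3)$, $(\tilde4,\tilde5)$, $(\tilde2,\tilde4)$. Inequality (\ref{e2}) with $s=(1,l)$ and $t=(1,u)$ gives $(4-\epsilon)_+(5-\epsilon)_+\le8+\epsilon$, so $\epsilon^*\ge5-\sqrt{13}$. At this value, $B=a+\epsilon$ and $V=1$ satisfy Lemma \ref{elim}. Indeed, (\ref{e1}) holds because $(p_i+\epsilon)/B$ is nondecreasing, and the worst cases of (\ref{e2}) and (\ref{e3}) are
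\[
(4+x-\epsilon)(5-x-\epsilon)=8+\epsilon+x-x^2\le8+\epsilon+x\le(2+x+\epsilon)(3-x+\epsilon)\qquad(|x|\le1).
\]
Hence $\mathrm{CR}=2(5-\sqrt{13})/(17-\sqrt{65})\approx0.3120$. This number was reported in \cite{RK} as an upper bound.

\medskip\noindent
\textbf{Example 2.} Let $\tilde a=\tilde3$, with the pairs $(\tilde1,\tilde1)$ and $(\tilde3,\tilde3)$. By Theorem \ref{CI}, $\mathrm{CR}=1$. Solving (\ref{three}) numerically gives $\epsilon^*\approx1.0100$, as in Table \ref{t1}, with equality at $\alpha\approx0.74$. At $\alpha=0$ and $\alpha=1$, the conditions already hold with $\epsilon=1$. So even for TFNs, CI can be decided by an interior cut.

\section{An application to the model of Guo and Zhao}
FBWM \cite{GZ} uses the terms
\[
\mathrm{EI}=(1,1,1),\quad \mathrm{WI}=(\tfrac23,1,\tfrac32),\quad \mathrm{FI}=(\tfrac32,2,\tfrac52),\quad \mathrm{VI}=(\tfrac52,3,\tfrac72),\quad \mathrm{AI}=(\tfrac72,4,\tfrac92).
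\]
It imposes (\ref{add}) at the levels $0$ and $1$, with triangular weights. Its optimal value equals $\epsilon_{\{0,1\}}$. To see this, replace each interval of level $1$ by the geometric mean of its endpoints. Each new ratio is the geometric mean of two ratios that are within $\epsilon$ of the same modal value.

Theorem \ref{CI} does not apply directly, because WI goes below $1$, but Lemma \ref{cert} does.

\begin{theorem}\label{GZthm}
Let the permitted terms be $\tilde a$ and those listed before it. For $\tilde a=\mathrm{WI},\mathrm{FI},\mathrm{VI},\mathrm{AI}$, the largest optimal value, both of FBWM and of $\alpha$-FBWM, is respectively
\[
\frac15,\qquad\frac{37}{68},\qquad\frac{97}{92},\qquad\frac{9-\sqrt{33}}2.
\]
\end{theorem}
\begin{proof}
Since $\epsilon_{\{0,1\}}\le\epsilon^*$, we prove the lower bounds for the former and the upper bounds for the latter.

\emph{Lower bounds.} Take one criterion with the pair $(\mathrm{WI},\mathrm{EI})$ and one with a pair $(\tilde p,\tilde q)$. At level $0$,
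\[
(p^l-\epsilon)_+(q^u-\epsilon)_+\le\frac{w_b^l}{w_w^l}\le(\tfrac23+\epsilon)(1+\epsilon),
\qquad\text{so}\qquad\epsilon\ge\frac{p^lq^u-2/3}{p^l+q^u+5/3}.
\]
The pairs $(\mathrm{EI},\mathrm{WI})$, $(\mathrm{FI},\mathrm{FI})$ and $(\mathrm{VI},\mathrm{VI})$ give the first three values. For the pair $(\mathrm{AI},\mathrm{AI})$, level $1$ gives $(4-\epsilon)_+^2\le4+\epsilon$, and hence the fourth.

\emph{Upper bounds.} Let $\epsilon$ be the stated value and $z=1-\alpha$. We apply Lemma \ref{cert} with $\underline a=(\frac23,1,1)$ and $\overline a=\max\{1,a\}$. For WI, FI and VI, let $Y$ be the TFN $(\frac23+\epsilon,\,y,\,1+\epsilon)$ with $y=1$, $1+\epsilon$ and $2.01$ respectively. Then $Y\le\underline a+\epsilon$. The values at the three vertices are, to three decimals,
\[
\begin{array}{c|c|c|c}
&Y^2&a+\epsilon&\phi\\\hline
\mathrm{WI}&0.751,\ 1.000,\ 1.440&0.867,\ 1.200,\ 1.700&12/13,\ 4/5,\ 13/12\\
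\mathrm{FI}&1.466,\ 2.384,\ 2.384&2.044,\ 2.544,\ 3.044&0.789,\ 0.943,\ 1.267\\
\mathrm{VI}&2.962,\ 4.040,\ 4.220&3.554,\ 4.054,\ 4.554&0.840,\ 0.968,\ 1.190
\end{array}
\]
On each of the lower and upper branches, $Y^2-a$ is convex in $z$, so $Y^2\le a+\epsilon$ everywhere. Also $\phi$ is monotone on each branch, being a quotient of linear functions. For WI, expansion gives $Y^2-a\ge-z/10$. For FI and VI, the minimum of $Y^2$ on each branch exceeds the maximum of $a-\epsilon$ on that branch. So (Y1) holds.

For AI, take $Y=\sqrt{a+\epsilon}$. On the upper branch $Y<2.48<1+\epsilon$. On the lower branch, $(1+\epsilon-z/3)^2-(4+\epsilon-z/2)$ decreases in $z$ and is positive at $z=1$. So (Y1) holds here too.

\textbf{Case 1.} Let $\tilde a=\mathrm{WI}$. If $s\le t$, then at least one of $s$ and $t'$ is a lower index, so $\phi(s)\phi(t')\le\frac{12}{13}\cdot\frac{13}{12}=1$. Condition (Y3) is clear where $\phi\le1$. We have $\phi>1$ only on the upper branch with $z>2/3$, and there $\phi Y(\top)\le1.3<\overline a$.

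\textbf{Case 2.} Let $\tilde a$ be FI, VI or AI. Then $\phi$ is nondecreasing on $T$ and $\epsilon>1/2$. Hence $\phi(s)Y(\top)\le a(\top)-\epsilon\le a(\bot)+\epsilon$, which gives (Y3). For (Y2) it suffices that
\[
Q(z)=Y^lY^u-(a^l-\epsilon)(a^u-\epsilon)\ge0\qquad(0\le z\le1).
\]
For FI and VI, the choice of $\epsilon$ gives $Q(1)=0$. For FI we get $Q=(1-z)(18-17z)/68$. For VI we get $Q=(1-z)(c_0-c_1z)$ with $c_0>0.254$ and $c_1<0.238$. For AI, with $R=(4-\epsilon)^2=4+\epsilon$, we get $Q=\sqrt{R^2-z^2/4}-(R-z^2/4)$. All three are nonnegative.
\end{proof}

\begin{table}[ht]
\centering
\caption{Published and exact consistency index of FBWM}\label{t2}
\begin{tabular}{|c||c|c|c|c|}
\hline
$\tilde a_{bw}$&WI&FI&VI&AI\\
\hline
Published CI \cite{GZ}&3.80&5.29&6.69&8.04\\
\hline
Exact CI&0.2&0.5441&1.0543&1.6277\\
\hline
Largest CR possible with the published CI&0.053&0.103&0.158&0.202\\
\hline
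\end{tabular}
\end{table}

Table \ref{t2} shows the practical effect. With the published CI, the test $\mathrm{CR}\le0.1$ accepts every such system with $\tilde a_{bw}=\mathrm{WI}$. For FI it accepts errors up to $97\%$ of the worst possible, and for AI up to $49\%$. The published numbers are the larger roots of $x^2-(1+2u)x+u^2-u=0$, where $u=a^u(0)$. Passing to the smaller roots $0.197$, $0.709$, $1.307$ and $1.959$ does not give the exact values either.

\section{Conclusion and future plan}
This paper settles the two consistency problems posed in \cite{RK}. Its main findings are the following.
\begin{enumerate}
\item Pairs of cuts determine the logarithmic inconsistency of the entire shape up to the factor $3$, and this factor is best possible.
\item An FPCS is consistent exactly when the conditions of Theorem \ref{char} hold.
\item CI is given by (\ref{A}) and (\ref{B}). It does not depend on the intermediate terms of the scale, and four criteria suffice to attain it.
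\item The published CI of FBWM exceeds the largest possible error by a factor of at least $4.9$.
\end{enumerate}
The results have two limitations.
\begin{enumerate}
\item For absolute errors, the best two-cut factor is only located between $M+2$ and $3M+2$.
\item As in the exact model of \cite{RK}, the weights may have any shape. If triangular weights are required to fit every level, the values in Theorem \ref{CI} are proved only as lower bounds.
\end{enumerate}
Two questions seem natural for further work.
\begin{enumerate}
\item Are the lower bounds of Theorem \ref{sharp} the best constants for all $k$ and $M$?
\item Is there a two-cut estimate for intuitionistic or type-2 judgments, whose levels do not form a chain?
\end{enumerate}

\end{document}
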